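# Optimal Debiasing by Black-Box Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning (DML) estimates an average treatment effect from two fitted regressions, and its bias is of the order of the product of their errors. This product cannot be improved when the two fits are all that the statistician has. It can be improved given unrestricted access to a model class. In practice one has something in between: a training routine that can be run again.

We determine the minimax error as a function of the number $K$ of training runs. Suppose the more accurate learner has approximation error $a$ and stochastic error $s$, and the other has total error $\varepsilon$. Up to constants, the minimax error is
$$n^{-1/2}+\varepsilon a+s^2+\frac{\varepsilon s}{\sqrt K}.$$
Our estimator only runs least squares on perturbed labels, and it can refit either the outcome model or the propensity model. The matching lower bound allows every run to minimize an arbitrary, adaptively chosen objective. In particular, if one learner is correctly specified with error $n^{-1/4}$ and the other is inconsistent, then $\Theta(\sqrt n)$ runs are necessary and sufficient for root-$n$ estimation.

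## 1 Introduction

Estimating a treatment effect from observational data usually begins with two prediction problems. Given covariates $X$, a binary treatment $A$ and an outcome $Y$, one learns the propensity score $\pi(x)=\mathbb P(A=1\mid X=x)$ and the outcome regression $\mu(x)=\mathbb E[Y\mid A=1,X=x]$. The mean outcome under treatment is then estimated by averaging the doubly robust score
$$\chi(w,q;Z):=q+Aw(Y-q)$$
on held-out data, with $w=1/\hat\pi(X)$ and $q=\hat\mu(X)$ [6, 16]. This is DML. Its error is of order $n^{-1/2}+\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|$.

Consider an analyst who studies a drug using hospital records. She has a good model of recovery, with error $n^{-1/4}$, but only a crude model of how physicians prescribe. DML leaves her with a bias of order $n^{-1/4}$, far larger than her standard error. Her recovery model comes from a software package. She cannot inspect the class of functions it searches, but she can run it again on any labels she likes.

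Existing theory gives her two answers. If she is limited to the two fitted functions, the product rate is optimal [1, 12]. If she can solve a min-max program over the differences of functions in her outcome class, and that class is correctly specified, she can reach error $n^{-1/2}$ [8]. The first answer ignores her ability to retrain, and the second does not count the training it requires.

Whether DML is the best use of black-box learners is the question raised in [7, 8]. We study it with the cost of training made explicit: *what is the smallest error achievable with $K$ training runs?*

### 1.1 Our Contributions

Following [7, 8], we describe a learner by its approximation error and its stochastic error. We depart from that work by hiding the model classes, so that the estimator can reach them only by training.

1. In Section 3 we give an estimator that alternates between refitting a learner on perturbed predictions and correcting the other nuisance estimate. It applies to either learner. We also give a version that need not know which learner is correctly specified, and a faster version for convex classes.
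2. In Section 4 we prove a matching lower bound for every $K$. It covers arbitrary training objectives, so changing the loss, the weights or the regularizer cannot improve the rate.

**Informal Theorem 1.** *Let the more accurate learner have approximation error $a$ and stochastic error $s$, and let the other have total error $\varepsilon$. The minimax error with $K$ training runs is of order*
$$\underbrace{n^{-1/2}}_{\text{sampling error}}+\underbrace{\varepsilon a+s^2}_{\text{bias that no amount of training removes}}+\underbrace{\varepsilon s/\sqrt K}_{\text{bias that refitting removes}}.$$

For constant $K$ this is the DML rate. For large $K$ and constant $\varepsilon$ it is the rate of [8]. Between these two ends, halving the removable bias takes four times as many runs.

### 1.2 Related Work

**Structure-agnostic estimation:** Balakrishnan, Kennedy and Wasserman [1] and Jin and Syrgkanis [12] prove that first-order estimators are optimal when only the errors of fixed pilot estimates are known. Gu [7] asks what changes when approximation and stochastic errors are separated.

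The closest work is by Gu, Yin, Cai and Fan [8]. They obtain the rate $n^{-1/2}+a+s^2$ from an outcome class alone, show that it is optimal in the partial linear model when the other nuisance cannot be estimated, and extend the upper bound to treatment effects. Hu and Simchi-Levi [11] give a sharp structure-agnostic risk for the partial linear model. These results do not limit the number of training runs. To our knowledge, neither our upper bound nor our lower bound on the dependence on $K$ was known.

**Balancing and calibration:** Choosing weights to balance a function class is well studied; see Hirshberg and Wager [10]. We use a balance criterion with a quadratic offset, as in [8]. Our correction for a refitted propensity model matches moments between two folds. This device is due to Wang and Shah [20], who use it for sparse logistic models; see also [14].

Calibrating nuisance estimates can give valid inference when only one of them is consistent [3, 4, 18], under additional conditions on the estimation errors. We need no such conditions. Our iteration is a form of multiaccuracy boosting, and its analysis uses the usual squared-distance potential [9, 13].

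**Refitting and oracle complexity:** Wainwright [19] refits a black box on randomly perturbed predictions to bound its prediction error. We use calls of the same form, with perturbations chosen adaptively. Counting oracle calls is classical in optimization [15]. Our lower bound must also account for the data, which may reveal the target before any optimization problem has been solved.

## 2 Estimation with Black-Box Learners

We observe $3n$ independent copies of $Z=(X,A,Y)\in\mathcal X\times\{0,1\}\times[0,1]$, where $\mathcal X$ is an infinite measurable space with measurable singletons. Fix $\eta\in(0,1/4]$ and assume $\pi\ge\eta$. The target is
$$\psi:=\mathbb E[\mu(X)],$$
which equals $\mathbb E[Y(1)]$ under ignorability. With overlap in both arms, our upper bounds apply to the average treatment effect one arm at a time. Our lower bound applies to it directly, because the control outcome is constant in our constructions.

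We write $\|\cdot\|$ for the $L^2(P_X)$ norm. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $\eta$. We assume that least-squares minimizers exist and that the usual measurability conditions hold.

**Definition 2.1 (Budgets).** A class $\mathcal G$ of functions $\mathcal X\to[0,1]$ has *budgets* $(a,s)$ for a function $\theta$ if some $\bar g\in\mathcal G$ satisfies $\|\bar g-\theta\|\le a$, and
$$\mathbb E\sup_{f\in\mathcal G-\mathcal G,\ \|f\|\le r}\Big|\frac1n\sum_{i=1}^n\xi_if(X_i)\Big|\le rs\qquad\text{for all }r\ge s,$$
where the $\xi_i$ are independent uniform signs. Its *total error* is $a+s$.

An *instance* consists of a law for $Z$, a class $\mathcal G_\pi$ of $[\eta,1]$-valued functions with budgets $(a_\pi,s_\pi)$ for $\pi$, and a class $\mathcal G_\mu$ with budgets $(a_\mu,s_\mu)$ for $\mu$. Neither class needs to be convex.

**Assumption 1.** We have $n\ge2$, $a_\pi,a_\mu\in[0,1]$ and $s_\pi^2,s_\mu^2\in[C_0\log(n)/n,\,1]$, where $C_0$ is a sufficiently large absolute constant.

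**Definition 2.2 (Calls).** A *least-squares call* names one of the two classes and supplies a finite list of pairs $(x_i,y_i)\in\mathcal X\times\mathbb R$. It returns a function in that class minimizing $\sum_i(g(x_i)-y_i)^2$. A *general call* instead supplies any real-valued objective on functions and returns a minimizer over the class. Returned functions can be evaluated everywhere. Ties are broken by a fixed rule, which is part of the instance.

A *$K$-call estimator* is a randomized procedure that sees the data, $\eta$ and the budgets. It accesses the classes only through at most $K$ adaptively chosen calls. We define
$$R_{n,K}:=\inf_{\hat\psi}\ \sup_{\text{instances}}\ \mathbb E|\hat\psi-\psi|,$$
where the infimum is over $K$-call estimators that use least-squares calls.

**Example 2.3.** The analyst of Section 1 has $a_\mu=0$, $s_\mu=n^{-1/4}$ and $a_\pi=1$. DML is a 2-call estimator, and its worst-case error is of order $n^{-1/4}$.

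## 3 Debiasing by Refitting

For an index set $I$, write $\langle u,v\rangle_I=|I|^{-1}\sum_{i\in I}u_iv_i$, and let $\|\cdot\|_I$ be the corresponding norm. We identify a function with its vector of values at $(X_i)_{i\in I}$.

Let $\theta$ be the nuisance whose learner we refit, and let $\hat\theta\in\mathcal G$ be a pilot estimate. The leading bias of the score is an inner product between $\theta-\hat\theta$ and a vector $u$ that we can adjust through the other nuisance. Refitting on the labels $\hat\theta\pm\lambda u$ finds directions in the class that correlate with $u$. We remove such directions from $u$ until the learner finds no more.

> **Algorithm 1: Balancing by Refitting**
>
> **Input:** points $(X_i)_{i\in I}$, pilot $\hat\theta\in\mathcal G$, closed convex set $U\subset\mathbb R^I$, start $u^1\in U$, scale $\lambda\in(0,1]$, tolerance $\tau>0$, cap $T\ge1$.
>
> For $t=1,\dots,T$:
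> 1. Obtain $g^+$ and $g^-$ by least-squares calls on the labels $\hat\theta+\lambda u^t$ and $\hat\theta-\lambda u^t$.
> 2. Compute $\Gamma_t=\langle u^t,g^+-g^-\rangle_I-\frac1{2\lambda}\big(\|g^+-\hat\theta\|_I^2+\|g^--\hat\theta\|_I^2\big)$.
> 3. If $\Gamma_t\le\tau$ or $t=T$, **output** $u^t$.
> 4. Let $u^{t+1}$ be the projection of $u^t-(g^+-g^-)/(4\lambda)$ onto $U$.

The following deterministic result says that the algorithm competes with any well-balanced vector in $U$. All results of this section are proved in Appendix A.

**Theorem 3.1.** *Suppose $u^\circ\in U$ and $\zeta\in[0,\tau/4]$ satisfy*
$$|\langle u^\circ,g-\hat\theta\rangle_I|\le\tfrac14\|g-\hat\theta\|_I^2+\zeta\qquad\text{for all }g\in\mathcal G.\tag{1}$$
*Then the output $u$ satisfies $\|u-u^\circ\|_I\le\|u^1-u^\circ\|_I$. If also $T>4\lambda\|u^1-u^\circ\|_I^2/\tau$, the algorithm stops with $\Gamma_t\le\tau$, and*
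$$|\langle u-u^\circ,g-\hat\theta\rangle_I|\le2\tau+\|g-\hat\theta\|_I^2/\lambda\qquad\text{for all }g\in\mathcal G.\tag{2}$$

A small $\lambda$ makes the algorithm stop sooner but weakens (2). This trade-off produces the factor $1/\sqrt K$.

### 3.1 A Sample Splitting Algorithm

Split the data into folds $I_0,I_1,I_2$ of size $n$, and let $\mathbb P_j$ denote the average over $I_j$.

> **Algorithm 2: Refitted Doubly Robust Estimation**
>
> **Input:** the data, a choice of learner to refit, and $\lambda,\tau,T$.
> 1. On $I_0$, fit $\hat\pi$ to $A$, and fit $\hat\mu$ to $Y$ among treated units.
> 2. Run Algorithm 1 for the chosen learner, with the inputs in Table 1.
> 3. **Output** the estimate in Table 1.

| | Refit the outcome model | Refit the propensity model |
|---|---|---|
| $I$ | $I_2$ | $I_1\cup I_2$ |
| $U$ | $u_i=A_iw_i-1$ with $w_i\in[1,1/\eta]$ | $u=A(Y-\hat\mu)/\hat\pi^2$ on $I_1$; $u_i\in[-\eta^{-2},\eta^{-2}]$ on $I_2$ |
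| $u^1$ | $w=1/\hat\pi$ | $0$ on $I_2$ |
| Estimate | $\hat\psi_\mu=\mathbb P_2\,\chi(w,\hat\mu;Z)$ | $\hat\psi_\pi=\mathbb P_2\,\chi(1/\hat\pi,\hat\mu-\hat\pi u;Z)$ |
| $u^\circ$ | $w=1/\pi$ | $\pi(\hat\mu-\mu)/\hat\pi^2$ on $I_2$ |

*Table 1: The two versions of Algorithm 2. The vector $u^\circ$ is used only in the analysis.*

Algorithm 2 makes at most $2T+2$ calls. When $u=u^1$, both versions equal the DML estimate $\hat\psi_{\rm DML}$. In the first version $u$ does not use the outcomes in $I_2$. In the second it uses neither the outcomes nor the treatments in $I_2$. This is why all iterations can share the same data.

We compare our estimates with the infeasible average $\psi^*:=\mathbb P_2\,\chi(1/\pi,\mu;Z)$, which satisfies $\mathbb E|\psi^*-\psi|\lesssim n^{-1/2}$.

**Theorem 3.2.** *Let the refitted learner have budgets $(a,s)$, put $\delta=a+s$, and let $\varepsilon$ be the total error of the other learner. There is a constant $C_1$ such that, if $\tau\ge C_1s^2$ and $T\ge C_1\lambda\varepsilon^2/\tau$, then*
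$$\mathbb E|\hat\psi-\psi^*|\lesssim\min\Big\{\varepsilon\delta,\ \tau+\frac{\delta^2}\lambda+\varepsilon a\Big\}+\frac{\varepsilon+\delta}{\sqrt n}.$$

**Corollary 3.3.** *Let $K\ge4$, and refit the learner with the smaller total error, so that $\delta\le\varepsilon$. Take*
$$T=\lfloor K/2\rfloor-1,\qquad\lambda=\min\{1,\delta\sqrt T/\varepsilon\},\qquad\tau=C_1(s^2+\lambda\varepsilon^2/T).$$
*Then Algorithm 2 makes at most $K$ calls, and*
$$\mathbb E|\hat\psi-\psi^*|\lesssim\varepsilon a+s^2+\frac{\varepsilon s}{\sqrt K}+\frac\varepsilon{\sqrt n}.$$

Suppose the first three terms are $o(n^{-1/2})$ and $\varepsilon\to0$, however slowly. Averaging over the three cyclic rotations of the folds then gives an asymptotically linear estimator with the efficient influence function.

### 3.2 Unknown Approximation Errors and Convex Classes

Corollary 3.3 uses the budgets to decide which learner to refit. Approximation errors are rarely known. We can avoid the choice by applying both corrections.

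**Theorem 3.4.** *Let $\sigma\in[\max(s_\pi,s_\mu),1]$. Run both versions of Algorithm 2 with $\lambda=1$, $\tau=4C_1\sigma^2$ and $T=\lceil\sigma^{-2}\rceil$. Then $\hat\psi:=\hat\psi_\mu+\hat\psi_\pi-\hat\psi_{\rm DML}$ uses $O(\sigma^{-2})$ calls, and*
$$\mathbb E|\hat\psi-\psi|\lesssim n^{-1/2}+a_\pi a_\mu+\sigma^2.$$

Thus, if both stochastic errors are at most $n^{-1/4}$, then $O(\sqrt n)$ calls give a root-$n$ rate whenever either class is correctly specified.

For convex classes the iteration can be accelerated.

**Proposition 3.5.** *In the setting of Corollary 3.3, suppose the refitted class is convex. Then $K$ least-squares calls achieve the same bound with $\varepsilon s/K$ in place of $\varepsilon s/\sqrt K$.*

## 4 A Matching Lower Bound

Call the learner with the smaller total error *primary*, and let $(a,s)$ be its budgets. Call the other learner *secondary*, and let $\varepsilon\ge a+s$ be its total error. Either nuisance may be the primary one.

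**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $K\ge1$, every estimator making at most $K$ general calls satisfies*
$$\sup\ \mathbb E|\hat\psi-\psi|\ge c\Big(n^{-1/2}+\varepsilon a+s^2+\frac{\varepsilon s}{\sqrt K}\Big),$$
*where the supremum is over instances with finite classes. The first three terms remain even if the classes are revealed.*

Together with Corollary 3.3, this determines the minimax risk.

**Corollary 4.2.** *Under Assumption 1, for every $K\ge4$,*
$$R_{n,K}\asymp n^{-1/2}+\varepsilon a+s^2+\frac{\varepsilon s}{\sqrt K}.$$
*Hence a root-$n$ rate is attainable exactly when $\varepsilon a+s^2\lesssim n^{-1/2}$ and $K\gtrsim n\varepsilon^2s^2$.*

In Example 2.3, the analyst needs on the order of $\sqrt n$ training runs. If her class is convex, $O(n^{1/4})$ runs suffice.

We prove Theorem 4.1 in Appendix B and describe the idea behind its last term here. Divide the covariates into $100K$ cells. In one random cell the two nuisances are correlated, which shifts the target by order $\varepsilon s/\sqrt K$. The data alone do not show this. Each function in the primary class is active on at most one cell, so $K$ calls return functions from few of the cells.

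The difficulty is that one call searches all cells at once, and the true function fits the data unusually well. We therefore fill every other cell with *mimics*. These functions are truly correlated with the secondary nuisance. They are also numerous enough that some of them, by chance, relate to the data just as a true function would. The stochastic budget $s$ pays for exactly this many functions. No objective can then steer the search toward the special cell.

## 5 Conclusion

We determined, up to constants, how the minimax error for a treatment effect depends on the number of training runs. Refitting reduces the stochastic part of the DML bias by a factor of $\sqrt K$ until it reaches a statistical floor, and least squares does this as well as any other objective.

Our model counts calls rather than running time, and it assumes that training minimizes its objective. The hard instances are non-convex, and we do not know whether Proposition 3.5 is optimal. It also remains to determine how many of the calls can be made in parallel.

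## Appendix A: Upper Bound Proofs

### A.1 Balancing

**Proof of Theorem 3.1.** We drop the subscript $I$. Expanding the square shows that $g^\pm$ maximizes
$$\pm\langle u^t,g-\hat\theta\rangle-\|g-\hat\theta\|^2/(2\lambda)$$
over $\mathcal G$. Both maxima are nonnegative, since $\hat\theta\in\mathcal G$, and their sum is $\Gamma_t$. Therefore
$$|\langle u^t,g-\hat\theta\rangle|\le\Gamma_t+\|g-\hat\theta\|^2/(2\lambda)\qquad\text{for all }g\in\mathcal G.\tag{3}$$

Put $v=g^+-g^-$ and $S=\|g^+-\hat\theta\|^2+\|g^--\hat\theta\|^2$, so that $\|v\|^2\le2S$. By (1) and $\lambda\le1$,
$$\langle u^t-u^\circ,v\rangle\ge\Gamma_t+\frac S{2\lambda}-\frac S4-2\zeta\ge\Gamma_t-2\zeta+\frac S{4\lambda}.$$
Define $u^{t+1}$ by step 4 even in the last round. Projection onto $U$ does not increase the distance to $u^\circ$, so
$$\|u^{t+1}-u^\circ\|^2\le\|u^t-u^\circ\|^2-\frac{\langle u^t-u^\circ,v\rangle}{2\lambda}+\frac{\|v\|^2}{16\lambda^2}\le\|u^t-u^\circ\|^2-\frac{\Gamma_t-2\zeta}{2\lambda}.$$

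Each round with $\Gamma_t>\tau$ thus lowers the squared distance by at least $\tau/(4\lambda)$. This proves the first claim. Under the condition on $T$, there cannot be $T$ such rounds. Adding (1) and (3) in the stopping round gives (2). ∎

### A.2 Convergence of the Estimators

We use a standard localization bound.

**Lemma A.1.** *Let $\mathcal G$ have stochastic budget $s$. Let $\ell(y,z)$ be $L$-Lipschitz in $y\in[-1,1]$, with $\ell(0,z)=0$. For any fold $j$, with probability at least $1-1/n$,*
$$|(\mathbb P_j-\mathbb E)\,\ell(f(X),Z)|\lesssim Ls(\|f\|+s)\qquad\text{for all }f\in\mathcal G-\mathcal G.$$

**Proof.** For $r\ge s$, let $S_r$ be the supremum of the left side over $\|f\|\le r$. Symmetrization and contraction give $\mathbb ES_r\le4Lrs$. The summands are bounded by $L$ and have variance at most $L^2r^2$. Talagrand's inequality [5, Chapter 12] therefore gives
$$S_r\lesssim\mathbb ES_r+Lr\sqrt{x/n}+Lx/n$$
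with probability at least $1-e^{-x}$. For $x=2\log n$, Assumption 1 makes this $\lesssim Lrs$. Take a union bound over $r=2^ks$ with $0\le k\le\lceil\log_2(1/s)\rceil$. ∎

**Proof of Theorem 3.2.**

*Step 1: the pilots.* Let $\bar g$ be the approximant of $\mu$ from Definition 2.1, and put $f=\hat\mu-\bar g$. Take
$$\ell(y,Z)=A\{(Y-\bar g(X)-y)^2-(Y-\bar g(X))^2\}.$$
At $f$, the average of $\ell$ over $I_0$ is at most zero. Its population mean is at least $\eta\|f\|^2-2a_\mu\|f\|$. Lemma A.1 gives $\|f\|\lesssim a_\mu+s_\mu$, and hence $\|\hat\mu-\mu\|\lesssim a_\mu+s_\mu$. The same argument, with label $A$ and no weight, gives $\|\hat\pi-\pi\|\lesssim a_\pi+s_\pi$.

*Step 2: the comparator.* Condition on $I_0$. In both versions $u^\circ\in U$, and on each fold $u^\circ_i$ is a fixed bounded function of $Z_i$.

Moreover, $\mathbb E\langle u^\circ,f\rangle_I=0$ for every fixed $f$. In the outcome version this holds because $\mathbb E[A/\pi-1\mid X]=0$. In the propensity version, the averages over the two folds have opposite means $\pm\mathbb E[f\pi(\mu-\hat\mu)/\hat\pi^2]$.

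Let $\mathcal G$ be the refitted class. Apply Lemma A.1 on each fold with $\ell=u^\circ y$ and with $\ell=y^2$. Uniformly over $f\in\mathcal G-\mathcal G$, we get
$$|\langle u^\circ,f\rangle_I|\lesssim s(\|f\|+s),\qquad\|f\|\lesssim\|f\|_I+s.$$
So (1) holds with $\zeta=C_2s^2$ for some constant $C_2$.

Now let $\bar g$ be the approximant of the refitted nuisance $\theta$. After enlarging $C_2$, Step 1 and Bernstein's inequality give
$$\|u^1-u^\circ\|_I^2\le C_2\varepsilon^2,\qquad\|\bar g-\hat\theta\|_I^2\le C_2\delta^2.$$
All bounds so far hold on an event $E$ of probability $1-O(1/n)$. Set $C_1=5C_2$, so that both parts of Theorem 3.1 apply on $E$.

*Step 3: the leading bias.* Let $B=\langle u-u^\circ,\theta-\hat\theta\rangle_I$. Split $\theta-\hat\theta$ as $(\bar g-\hat\theta)+(\theta-\bar g)$. Bound the first part by either Cauchy–Schwarz or (2), and the second by Cauchy–Schwarz. On $E$,
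$$|B|\lesssim\min\{\varepsilon\delta,\ \tau+\delta^2/\lambda\}+\varepsilon\|\theta-\bar g\|_I.$$
We have $\mathbb E\|\theta-\bar g\|_I\le a$, and all vectors are bounded off $E$. Hence
$$\mathbb E|B|\lesssim\min\{\varepsilon\delta,\ \tau+\delta^2/\lambda+\varepsilon a\}+1/n,\qquad\mathbb E\|u-u^\circ\|_I^2\lesssim\varepsilon^2.\tag{4}$$

*Step 4: the outcome version.* Direct expansion gives
$$\hat\psi_\mu-\psi^*=B+\mathbb P_2[u^\circ(\mu-\hat\mu)]+\mathbb P_2[(u-u^\circ)(Y-\mu)].$$
Given $I_0$, the second term is an average of independent centered variables. Its expected absolute value is $\lesssim\delta/\sqrt n$.

For the third term, condition also on the covariates and treatments in $I_2$. This fixes $u-u^\circ$, which vanishes on untreated units. The summands are then independent and centered, so by (4) this term contributes $\lesssim\varepsilon/\sqrt n$.

*Step 5: the propensity version.* Put $q=\hat\mu-\hat\pi u$. Condition on $I_0$, $I_1$ and the covariates in $I_2$, which fixes $q$. The conditional mean of $\hat\psi_\pi-\psi^*$ is
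$$\mathbb P_2\Big[\frac{(\pi-\hat\pi)(\mu-q)}{\hat\pi}\Big]=2B-\mathbb P_2\Big[\frac{(\pi-\hat\pi)^2(\mu-\hat\mu)}{\hat\pi^2}\Big].$$
The last term has expected absolute value $\lesssim\min\{\delta^2,\varepsilon\delta\}$.

The differences between the two scores are conditionally independent. Each is bounded by a constant times
$$|\hat\pi-\pi|+|\hat\mu-\mu|+|u-u^\circ|$$
at its own point. Their average therefore deviates from its conditional mean by $\lesssim(\varepsilon+\delta)/\sqrt n$ in expectation.

Combining either version with (4) proves the theorem. ∎

**Proof of Corollary 3.3.** The hypotheses of Theorem 3.2 hold, and $T\ge K/5$. Substitute the bounds
$$\frac{\lambda\varepsilon^2}T\le\frac{\varepsilon\delta}{\sqrt T},\qquad\frac{\delta^2}\lambda\le\delta^2+\frac{\varepsilon\delta}{\sqrt T},\qquad\delta^2\le2\varepsilon a+2s^2.\qquad∎$$

**Proof of Theorem 3.4.** Since total errors are at most 2, Theorem 3.2 applies to both versions. With $T=1$ and large $\tau$, it also gives the product bound for $\hat\psi_{\rm DML}$.

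Suppose the two approximation errors are both at most $\sigma$, or both exceed $\sigma$. Then the product of the total errors is at most $4(a_\pi a_\mu+\sigma^2)$, and all three estimates satisfy the claimed bound.

Otherwise, one learner has approximation error $a\le\sigma$ and the other has approximation error $a'>\sigma$. Refitting the first gives error $\lesssim n^{-1/2}+\sigma^2+aa'$, by the second entry of the minimum in Theorem 3.2.

When the second learner is refitted, we have $\varepsilon\le2\sigma$. On its event $E$,
$$4\|u^1-u^\circ\|_I^2\le16C_2\sigma^2<\tau.$$
Theorem 3.1 with $T=1$ then gives $\Gamma_1\le\tau$. This version returns $\hat\psi_{\rm DML}$, which cancels in $\hat\psi$. The complement of $E$ contributes $O(1/n)$. ∎

**Proof of Proposition 3.5.** Regard $\Gamma$ as a function of $u$. It is a sum of two maxima of affine functions, so it is convex. Its gradient is $g^+-g^-$. This gradient is $2\lambda$-Lipschitz, because $g^\pm$ are projections onto a convex set.

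Minimize $\Gamma$ over $U\cap\{\|u-u^1\|_I^2\le C_2\varepsilon^2\}$ by the accelerated projected gradient method. For an $L$-Lipschitz gradient and initial distance $d$ from a minimizer, $T$ steps leave an optimality gap of at most $2Ld^2/(T+1)^2$ [2, Theorem 4.4]. Each step costs two calls.

On $E$, the feasible set contains $u^\circ$, and (1) gives $\Gamma(u^\circ)\le2\zeta$. The output therefore satisfies
$$\Gamma(u)\lesssim s^2+\lambda\varepsilon^2/T^2,\qquad\|u-u^\circ\|_I\lesssim\varepsilon.$$
By (1) and (3), Steps 3–5 apply with $\tau\asymp s^2+\lambda\varepsilon^2/T^2$. Take $T=\lfloor K/2\rfloor-1$ and $\lambda=\min\{1,\delta T/\varepsilon\}$. ∎

## Appendix B: Lower Bound Proofs

We prove the four terms of Theorem 4.1 separately.

### B.1 Preliminaries

**Testing reduction.** We construct two random instances, World 0 and World 1. Their covariates are uniform on a finite set whose size tends to infinity while all other parameters stay fixed. Functions equal $1/2$ off this set, and ties are broken by a fixed total order on functions. The sampled covariates are distinct with probability $1-o(1)$.

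In World $w$, the target converges in mean to a constant $\psi_w$. If the two laws of the estimator's output are within total variation $1/2$, Le Cam's two-point argument gives worst-case risk at least $|\psi_0-\psi_1|/4$.

**Budgets of finite classes.** Put $\Lambda=\log(2|\mathcal G|^2)$. By Bernstein's maximal inequality [5, Chapter 2], the expectation in Definition 2.1 is at most $r\sqrt{2\Lambda/n}+\Lambda/(3n)$. Under Assumption 1, a class therefore has stochastic budget $s$ whenever
$$\log|\mathcal G|\le ns^2/20.\tag{5}$$

Our secondary nuisance will always be within $\varepsilon/2$ of the constant $1/2$. It will also belong to a constructed class with $\log|\mathcal G|\le n\varepsilon^2/80$. These two facts cover every split of the secondary budget:

- If its stochastic budget is at least $\varepsilon/2$, the constructed class is valid by (5).
- Otherwise its approximation budget is at least $\varepsilon/2$, and we use the class $\{1/2\}$. Calls to this class can be simulated without information, so the lower bound carries over.

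**Two kinds of points.** We use correlated sign perturbations, as in [12, 17]. Fix amplitudes $0<\beta\le\alpha\le1/64$. Let the signs $(h,\phi)$ have law
$$\rho(h,\phi)=(1+h\phi/2)/4.$$

- At a *plain* point, the secondary nuisance is $\frac12+\alpha h$ and the primary nuisance is $\frac12$.
- At a *confounded* point, they are $\frac12+\alpha h$ and $\frac12+\beta\phi$, and we then subtract $\alpha\beta$ from whichever one is $\mu$.

Treated outcomes are Bernoulli, and control outcomes equal $1/2$. The label $o=(A,Y)$ takes three values, with probabilities $(1-\pi,\ \pi(1-\mu),\ \pi\mu)$. Write $p_h$ for its law at a plain point and $p_{h\phi}$ for its law at a confounded point.

Averaged over the signs, both kinds of points have $\mathbb E\pi=1/2$ and $\mathbb E[\pi\mu]=1/4$. Both therefore have average label law $p_0=(\frac12,\frac14,\frac14)$. However, $\mathbb E\mu$ is $\frac12$ at a plain point and $\frac12-\alpha\beta$ at a confounded point. Entrywise,
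$$p_h\ge1/8,\qquad|p_h-p_0|\le\alpha,\qquad|p_{h\phi}-p_h|\le2\beta.\tag{6}$$
Consequently, each of these laws, and every mixture of them, has chi-square divergence at most $90\alpha^2$ from $p_0$.

Below, $\kappa>0$ is a sufficiently small absolute constant.

### B.2 The Terms That Do Not Depend on $K$

For $n^{-1/2}$, take $\mathcal G_\pi=\{1/2\}$ and $\mathcal G_\mu=\{1/2,\ 1/2+\kappa/\sqrt n\}$, and compare the two choices of $\mu$.

For the other two terms we use a random-codebook argument of the soft-covering type [21]. Draw $N=\lceil100e^{270n\alpha^2}\rceil$ independent configurations in which every point is confounded, with independent signs across points. Each class consists of the constant $1/2$ and the corresponding $N$ nuisance functions. In World 0 both nuisances equal $1/2$. In World 1 they come from a uniformly chosen configuration. Thus $\psi_0-\psi_1=\alpha\beta$.

Reveal all the configurations, and condition on distinct covariates. The likelihood ratio of World 1 to World 0 is an average of $N$ terms. In World 0, given the labels, these terms are independent with mean one. Each has unconditional second moment at most $(1+90\alpha^2)^{3n}$. The chi-square divergence is therefore at most $1/100$, and the risk is at least $\alpha\beta/4$.

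Taking $\alpha=\beta=\kappa s$ meets both size constraints and gives the term $s^2$.

If $a>0$, take $\alpha=\kappa\varepsilon$ and $\beta=\kappa a$, and replace the primary class by $\{1/2\}$. Its approximation error is at most $2\beta\le a$, and the secondary class meets its size constraint. This gives the term $\varepsilon a$.

### B.3 The Term That Depends on $K$

Let $m=100K$. If $ms^2>\varepsilon^2$, then $\varepsilon s/\sqrt K\le10s^2$ and there is nothing left to prove. So assume $ms^2\le\varepsilon^2$, which implies $m\le n$. Set
$$\alpha=\kappa\varepsilon,\qquad\beta=\kappa s\sqrt m,\qquad\bar n=300n/m,$$
$$M=e^{1024\beta^2\bar n},\qquad M'=e^{90\alpha^2\bar n},\qquad N=\lceil10^5M\rceil,\qquad N'=\lceil10^4KM'\rceil.$$

**Construction.** Divide the domain into $m$ equal cells. Independently for each cell $j$, draw the following sign strings on that cell:

- a uniform string $h_j$;
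- $N'$ independent uniform strings, called *decoys*;
- $N$ strings called *mimics*, whose coordinates are drawn independently from $\rho(\cdot\mid h_j(x))$.

Draw $J$ uniformly from the cells, and draw one more string $\phi$ on cell $J$ in the same way as a mimic.

The secondary class contains every function that, on each cell $j$, equals $\frac12+\alpha h-b$, where $b\in\{0,\alpha\beta\}$ and $h$ is either $h_j$ or a decoy of that cell. These choices may differ between cells. Each string $\phi'$ on cell $j$ defines two primary functions,
$$\tfrac12+(\beta\phi'-b)\mathbf 1_{\text{cell }j},\qquad b\in\{0,\alpha\beta\}.$$

- In **World 0**, all points are plain, with signs $h_j$. The primary class contains $1/2$ and the functions defined by all mimics. This world does not depend on $J$.
- In **World 1**, cell $J$ is confounded with signs $(h_J,\phi)$, and the other cells are plain. In the primary class, the mimics of cell $J$ are replaced by $\phi$ alone.

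Both classes contain the true nuisances in both worlds. Their log-sizes satisfy
$$\log|\mathcal G_{\rm primary}|\lesssim\frac{n\beta^2}m+\log n\le(\kappa^2+C_0^{-1})ns^2,$$
$$\log|\mathcal G_{\rm secondary}|\lesssim n\alpha^2+m\log n\le(\kappa^2+C_0^{-1})n\varepsilon^2,$$
with absolute implied constants. So the budgets hold for small $\kappa$ and large $C_0$. The targets are separated by
$$\psi_0-\psi_1=\frac{\alpha\beta}m=\frac{\kappa^2\varepsilon s}{10\sqrt K}.$$
It remains to show that the estimator cannot distinguish the two worlds. We write $\Pr_w$ for probability in World $w$.

**The stripped run.** Run the estimator with the same data and random seed, but with smaller classes. On cell $J$, allow only decoys in the secondary class, and remove all primary functions that are active there. This *stripped run* is determined by
$$V=\big(J,\ \text{data},\ \text{seed},\ \text{all decoys},\ \text{the strings }h_j\text{ and mimics for }j\ne J\big).$$

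Let $E$ be the event that the covariates are distinct and at most $\bar n$ of them fall in cell $J$. By Markov's inequality, $\Pr_w(E)\ge0.98$ for large domains. Given $J$ and distinct covariates, the labels in cell $J$ are independent draws from $p_0$, independent of the rest of $V$. So $V$ has the same law on $E$ in both worlds.

Say that a function *beats* an answer if it has a smaller objective value, or an equal value and precedence in the tie-breaking order. Define two sets of strings on cell $J$, both determined by $V$:

- $D$ contains the strings that define a primary function beating the answer to some primary call of the stripped run.
- $D'$ contains the strings that, if allowed on cell $J$, would give a secondary function beating the answer to some secondary call of the stripped run.

Let $H$ be the event that some mimic of cell $J$ lies in $D$. By induction on the calls, the actual run equals the stripped run:

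- in World 0, unless $h_J\in D'$ or $H$ occurs;
- in World 1, unless $h_J\in D'$ or $\phi\in D$.

The next three lemmas bound these exceptions.

**Lemma B.1.** *In each world, $\Pr_w(E,\ h_J\in D')\le0.01$.*

**Proof.** Condition on $J$ and on covariates for which $E$ holds. Let $Q$ be the law under which $V$ keeps its distribution and $h_J$ is an independent uniform string.

Consider the run that restores $h_J$ to the secondary class but leaves the primary class stripped. If $h_J\in D'$, then $h_J$ differs from every decoy, and some answer in this run uses $h_J$. The run depends on the $N'+1$ allowed strings of cell $J$ only through their unordered set, and its answers use at most $K$ of them. These strings are exchangeable under $Q$. Hence
$$Q(h_J\in D')\le K/(N'+1).$$

In either world, $V$ depends on $h_J$ only through at most $\bar n$ labels. Given $h_J$, each has law $p_h$ or a mixture of the laws $p_{h\phi}$. The density of $(V,h_J)$ with respect to $Q$ therefore has second moment at most $M'$. By Cauchy–Schwarz, the conditional probability that $h_J\in D'$ is at most $\sqrt{M'K/N'}\le0.01$. ∎

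**Lemma B.2.** $\Pr_0(E\cap H)\le0.02$.

**Proof.** Suppose $H$ occurs and $h_J\notin D'$. Then the actual run departs from the stripped run, and at the first departure it returns a primary function active on cell $J$. The actual run in World 0 is independent of $J$, and it returns primary functions from at most $K$ cells. This event therefore has probability at most $K/m=0.01$. Now add the bound of Lemma B.1. ∎

**Lemma B.3.** $\Pr_1(E,\ \phi\in D)\le\Pr_0(E\cap H)+0.01$.

**Proof.** We construct a string in World 0 that relates to the data exactly as $\phi$ does in World 1. For signs $h,y$ and a label $o$, define
$$\Delta(y,o)=\sum_h\rho(h,y)\{p_{hy}(o)-p_h(o)\},\qquad F(h,y,o)=\rho(h,y)p_h(o)+\tfrac12\Delta(y,o).$$
By (6), $|\Delta|\le\beta$ and $\rho(h,y)p_h(o)\ge1/64$. Hence
$$\Big|\frac{F(h,y,o)}{\rho(h,y)p_h(o)}-1\Big|\le32\beta\le\frac12.\tag{7}$$
Also $\sum_y\Delta(y,o)=p_0(o)-p_0(o)=0$. So $F$ is a probability law, and
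$$\sum_yF(h,y,o)=\tfrac12p_h(o),\qquad\sum_hF(h,y,o)=\sum_h\rho(h,y)p_{hy}(o).$$
Its $(h,o)$ marginal is that of a plain point, and its $(y,o)$ marginal is that of a confounded point.

Condition on $J$ and on covariates for which $E$ holds. In World 0, given $(V,h_J)$, draw a string $\tilde\phi$ with independent coordinates. Use $F(\cdot\mid h_J(x),o)$ at a sampled point with label $o$, and use $\rho(\cdot\mid h_J(x))$ elsewhere. By the two marginal identities, $(V,\tilde\phi)$ in World 0 has the same law as $(V,\phi)$ in World 1.

Now fix $(V,h_J)$, which fixes $D$. The mimics of cell $J$ are still independent, with their original conditional law $\nu$. By (7), the density of $\tilde\phi$ with respect to $\nu$ has second moment at most $(1+1024\beta^2)^{\bar n}\le M$.

If $\Pr_0(\tilde\phi\in D\mid V,h_J)\ge0.01$, then Cauchy–Schwarz gives $\nu(D)\ge10^{-4}/M$. In that case all $N$ mimics miss $D$ with probability at most $e^{-10}<0.01$. In every case,
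$$\Pr_0(\tilde\phi\in D\mid V,h_J)\le\Pr_0(H\mid V,h_J)+0.01.$$
Taking expectations over $E$ proves the lemma. ∎

**Completing the proof of Theorem 4.1.** The probability that $E$ fails or that the actual run differs from the stripped run is at most $0.05$ in World 0 and at most $0.06$ in World 1. On $E$, the stripped runs have the same law. The two laws of the estimator's output are therefore within total variation $0.11$.

The testing reduction gives risk at least $\kappa^2\varepsilon s/(40\sqrt K)$. Together with Appendix B.2, this proves the theorem. ∎
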